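# Exact Formulas for the ε-Subdifferential of Convex Suprema via Pointwise Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give an exact formula for the ε-subdifferential of the supremum of an arbitrary family of convex functions on $\mathbb R^n$. It uses convex combinations of $n+1$ pointwise lower limits of sequences of data functions, and these limits may take the values $\pm\infty$. The formula requires no lower semi-continuity or compactness, and it involves neither a closure nor the domain of the supremum. In a locally convex space, $d+1$ pointwise limits of nets suffice whenever the subgradient determines a face of finite dimension $d$ of the epigraph of the algebraic conjugate. We also prove, without any constraint qualification, that every convex semi-infinite program in $\mathbb R^n$ with finite value has a Lagrangian-type dual with $n$ limit terms which is solvable and has no duality gap.

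**Keywords** ε-Subdifferential · Supremum function · Helly's theorem · Semi-infinite programming · Strong duality

**Mathematics Subject Classification** 52A41 · 52A35 · 90C34 · 90C46

## 1 Introduction

The subdifferential of a supremum of convex functions was first computed for compact index sets and continuous data ([22]). Formulas for arbitrary index sets came later (see [7, 9, 16, 20]). They involve closures, the effective domain of the supremum, or both.

None of this is needed for finitely many proper convex functions $f_1,\dots,f_m$. If $f$ is their maximum, $x\in\operatorname{dom}f$ and $\varepsilon\ge0$, then ([8]; see also [10, Corollary 15])

$$\partial_\varepsilon f(x)=\bigcup\Big\{\partial_{\varepsilon+g(x)-f(x)}\,g(x):\ g=\sum_{1\le i\le m}\lambda_if_i,\ \lambda\in\Delta_m\Big\}, \tag{1}$$

where $\Delta_m$ is the canonical simplex. Correa, Hantoute and López [10] set out to extend (1) to $f:=\sup_{t\in T}f_t$ with $T$ infinite. Their extension holds for $\varepsilon>0$, contains a weak\* closure, and assumes that the closed hulls satisfy

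$$\bar f=\sup_{t\in T}\bar f_t. \tag{2}$$

In $\mathbb R^n$ they remove the closure when $T$ is compact and the data are upper semi-continuous in $t$, still under (2) and with the domains of all the $f_t$ in the formula.

We prove that in $\mathbb R^n$ formula (1) extends to every family of convex functions (Theorem 9). Namely, whenever $f(x)$ is finite and $\varepsilon\ge0$,

$$\partial_\varepsilon f(x)=\bigcup\Big\{\partial_{\varepsilon+g(x)-f(x)}\,g(x):\ g=\sum_{1\le i\le n+1}\lambda_i\liminf_{k\to\infty}f_{t_{i,k}},\ \lambda\in\Delta_{n+1},\ t_{i,k}\in T\Big\}. \tag{3}$$

The weights do not depend on $k$. The limits are pointwise and may be improper, and $+\infty$ prevails in sums. They cannot be replaced by epigraphical limits, even for affine data (Example 1).

The number of terms is controlled by the face on which the subgradient lies. In any locally convex space, $d+1$ pointwise limits of nets of data functions suffice when this face has finite dimension $d$ (Definition 2 and Theorem 5). In infinite dimensions, neither the restriction on the face nor the use of nets can be dropped (Examples 3 and 5). For general subgradients, and data not taking the value $-\infty$, we obtain a weaker exact formula with limits of convex combinations (Proposition 2).

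The same method closes the duality gap of convex semi-infinite programming, known since [12]. If the functions $f_0,f_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are convex and the left-hand side below is finite, then (Theorem 11)

$$\inf_{f_t(y)\le0,\ t\in T}f_0(y)=\max_{s_{i,k}>0,\ t_{i,k}\in T}\ \inf_{y\in\mathbb R^n}\Big\{f_0(y)+\sum_{1\le i\le n}\liminf_{k\to\infty}s_{i,k}f_{t_{i,k}}(y)\Big\}. \tag{4}$$

The closest earlier results are the following.

- The enlargement of a family by limits of its members appears in [9], through the Stone–Čech compactification of $T$. The formula obtained there for $\partial f(x)$ restricts each limit to finite-dimensional sections of $\operatorname{dom}f$.
- Caro and Hantoute [7] avoid $\operatorname{dom}f$, but use lower semi-continuous data and closures.
- Hantoute, Kruger and López [15] obtain strong duality for countable families in Banach spaces under the Slater condition. They use infinite sums and the function $\limsup_kf_k$.
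- Limiting Lagrangians and sequential multiplier rules ([4, 17]) dispense with the Slater condition, but need closedness assumptions on the data.
- The use of Helly's theorem to reduce regular, compactly indexed programs to finite ones is due to Levin [19] and Borwein [3], among others.

To our knowledge, (3), (4) and Theorem 5 are new. The proofs adapt three known ideas. The seminorm in Lemma 4 comes from the characterization of extreme functionals in [6]. The descent through affine subspaces in Lemma 7 is a form of facial reduction ([5]); a similar descent describes the pointwise limits of affine functions in [11, 14]. The separate treatment of implicit equalities in Theorem 11 follows [1].

Section 2 fixes the notation, and Section 3 introduces limit functions. Section 4 deals with locally convex spaces. Formula (3) is proved in Section 5, and (4) in Section 6.

## 2 Preliminaries

Throughout, $X$ is a real separated locally convex space with dual $X^*$, and $\theta$ is the zero vector. We write $\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$ and $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$, with the conventions

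$$(+\infty)+(-\infty)=+\infty,\qquad 0\cdot(+\infty)=+\infty,\qquad 0\cdot(-\infty)=0.$$

Under them, $\sum_i\lambda_ir_i$ is nondecreasing in each $r_i\in\overline{\mathbb R}$ when all $\lambda_i\ge0$. The set of finitely supported probability vectors on a set $T$ is $\Delta(T)$, and $\Delta_m:=\Delta(\{1,\dots,m\})$. The symbols $\operatorname{co}A$, $\operatorname{aff}A$, $\operatorname{ri}A$ and $\mathrm I_A$ denote the convex hull, affine hull, relative interior and indicator function of $A$.

A function $h:X\to\overline{\mathbb R}$ is convex if its epigraph is convex. Its domain is $\operatorname{dom}h:=[h<+\infty]$, and its conjugate is $h^*$. Whether or not $h$ is convex, we set

$$\partial_\varepsilon h(x):=\{x^*\in X^*:h(y)\ge h(x)+\langle x^*,y-x\rangle-\varepsilon\ \text{ for all }y\in X\}$$

if $h(x)\in\mathbb R$ and $\varepsilon\ge0$, and $\partial_\varepsilon h(x):=\emptyset$ otherwise.

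In Sections 3–5, $\{f_t:X\to\overline{\mathbb R},\ t\in T\}$ is a nonempty family of convex functions, $f:=\sup_{t\in T}f_t$, the point $x$ satisfies $f(x)\in\mathbb R$, and $\varepsilon\ge0$. For every function $h\le f$, the definition gives

$$x^*\in\partial_{\varepsilon+h(x)-f(x)}h(x)\iff h\ge f(x)-\varepsilon+\langle x^*,\cdot-x\rangle. \tag{5}$$

In particular, $\partial_{\varepsilon+h(x)-f(x)}h(x)\subset\partial_\varepsilon f(x)$. This yields the inclusion "$\supset$" in all our formulas.

Helly's theorem states that finitely many convex subsets of $\mathbb R^d$ have a common point if any $d+1$ or fewer of them do ([21, Theorem 21.6]). We also need the classical convex theorem of the alternative, in a form that allows improper functions.

**Lemma 1** *Let $g_1,\dots,g_m:X\to\overline{\mathbb R}$ be convex and let $a:X\to\mathbb R$ be affine. If $\max_ig_i\ge a$, then $\sum_i\lambda_ig_i\ge a$ for some $\lambda\in\Delta_m$.*

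*Proof* If the domains have no common point, any $\lambda$ works. Otherwise, the set

$$\{u\in\mathbb R^m:\text{ there is }y\in X\text{ with }g_i(y)-a(y)<u_i\text{ for all }i\}$$

is nonempty, convex and stable under addition of $\mathbb R^m_+$, and it does not contain $\theta$. By separation, some $\lambda\in\Delta_m$ satisfies $\langle\lambda,u\rangle\ge0$ on this set. For $y\in\bigcap_i\operatorname{dom}g_i$ we conclude by letting $u_i\downarrow g_i(y)-a(y)$. For the remaining $y$, the sum is $+\infty$. □

## 3 Limit Functions

**Definition 1** The *limit functions* of a family of functions on $X$ are the elements of its closure in $\overline{\mathbb R}^X$ for the topology of pointwise convergence. The set of limit functions of $\{f_t,\ t\in T\}$ is denoted by $\mathcal L$.

The set $\mathcal L$ is compact, and its elements are convex minorants of $f$. They are exactly the functions $\lim_{\mathcal U}f_t$, where $\mathcal U$ is an ultrafilter on $T$. We say that a property holds for *$\mathcal U$-most* $t$ if the set where it holds belongs to $\mathcal U$.

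The first example shows why improper and non-closed limits must be kept.

**Example 1** On $\mathbb R^2$, consider $f_k^\pm(y):=\pm ky_1+y_2-1/k$, $k\ge1$. Then $f(y)=y_2+\mathrm I_{\{0\}}(y_1)$ and $\partial f(\theta)=\mathbb R\times\{1\}$. There are two additional limit functions:

$$g^\pm(y)=\begin{cases}+\infty&\text{if }\pm y_1>0,\\ y_2&\text{if }y_1=0,\\-\infty&\text{if }\pm y_1<0.\end{cases}$$

They satisfy $\frac12g^++\frac12g^-=f$. Their closed hulls, which are the epigraphical limits of the two sequences, equal $-\infty$ at $\theta$. Thus every convex combination of these hulls and the data functions is negative at $\theta$, and contributes nothing to (1) for $\varepsilon=0$.

When (2) fails, adding a closure to (1) does not help.

**Example 2** On $\mathbb R$, let $f_k$ equal $1$ at $0$, vanish on $]0,1/k]$, and equal $+\infty$ elsewhere. Then $f=1+\mathrm I_{\{0\}}$ and $\partial_\varepsilon f(0)=\mathbb R$. For $\varepsilon<1$, every finite convex combination of the $f_k$ has empty ε-subdifferential at $0$. On the other hand, $f\in\mathcal L$.

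Put $f_\lambda:=\sum_{t\in\operatorname{supp}\lambda}\lambda_tf_t$ for $\lambda\in\Delta(T)$. Following [10], the family is *concave-like* if each $f_\lambda$ is dominated by some $f_t$. The next result is a form of Fan's minimax argument ([13]).

**Proposition 2** *Assume that no $f_t$ takes the value $-\infty$. Then*

$$\partial_\varepsilon f(x)=\bigcup_g\partial_{\varepsilon+g(x)-f(x)}g(x),$$

*where $g$ ranges over the limit functions of $\{f_\lambda,\ \lambda\in\Delta(T)\}$. For a concave-like family, it suffices to take $g\in\mathcal L$.*

*Proof* Let $a\le f$ be affine, let $F\subset X$ be finite, and let $\delta>0$. By (5) and compactness, both assertions follow if we find $\lambda$ with $f_\lambda\ge a-\delta$ on $F$.

Put $F':=F\cap\bigcap_t\operatorname{dom}f_t$. Suppose that no $f_\lambda$ is strictly larger than $a-\delta$ on $F'$. Separation in $\mathbb R^{F'}$ gives $\mu\in\Delta(F')$ such that

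$$\sum_{y\in F'}\mu_y\,(f_t(y)-a(y))\le-\delta\quad\text{for all }t\in T.$$

Then $f\le a-\delta$ at $\sum_y\mu_yy$, which is impossible. So $f_\lambda>a-\delta$ on $F'$ for some $\lambda$.

There is also $\lambda'\in\Delta(T)$ with $f_{\lambda'}=+\infty$ on $F\setminus F'$, and $f_{\lambda'}$ is finite on $F'$. The vector $(1-\alpha)\lambda+\alpha\lambda'$ has the required property for small $\alpha>0$. □

## 4 Subgradients on Finite-Dimensional Faces

The combinations in Proposition 2 may have unbounded length. We now obtain a fixed number of terms, each of them a limit of individual data functions.

**Definition 2** Let $f^*(x^*)$ be finite and put $\varphi:=f-x^*+f^*(x^*)$, so that $\inf\varphi=0$. We denote by $V(x^*)$ the vector space of all affine functions $h:X\to\mathbb R$, continuous or not, such that $|h|\le c\varphi$ for some $c>0$. The *facial dimension* of $x^*$ is $d(x^*):=\dim V(x^*)$.

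If $f^*$ is computed on the algebraic dual of $X$, then $d(x^*)$ is the dimension of the smallest face of its epigraph containing $(x^*,f^*(x^*))$. It can also be estimated from $\partial^\#_\varepsilon f(x)$, the ε-subdifferential taken in the algebraic dual.

**Lemma 3** *Let $x^*\in\partial_\varepsilon f(x)$. If $X=\mathbb R^n$, then $d(x^*)\le n$. If $x^*$ belongs to a face of $\partial^\#_\varepsilon f(x)$ of finite dimension $k$, then $d(x^*)\le k+1$, and $d(x^*)\le k$ when $\varepsilon=0$. If $f$ is finite and continuous at some point, then $\partial_\varepsilon^\#f(x)$ may be replaced by $\partial_\varepsilon f(x)$.*

*Proof* Since $\inf\varphi=0$, the space $V(x^*)$ contains no nonzero constant. Its elements are therefore determined by their linear parts, which proves the first assertion.

The subspace $V_0:=\{h\in V(x^*):h(x)=0\}$ has codimension at most one. It equals $V(x^*)$ when $\varepsilon=0$, because then $\varphi(x)=0$. If $h\in V_0$ has linear part $\ell$ and $|h|\le\varphi$, then

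$$f\ge x^*-f^*(x^*)\pm h\ge f(x)-\varepsilon+\langle x^*\pm\ell,\cdot-x\rangle.$$

Hence $x^*\pm\ell$ belong to every face of $\partial_\varepsilon^\#f(x)$ containing $x^*$, and $\dim V_0\le k$. Under the last assumption, $h$ is bounded on a nonempty open set, so $\ell\in X^*$. □

The next lemma lets us apply Helly's theorem in dimension $d(x^*)$, although the data need not factor through any finite-dimensional space.

**Lemma 4** *Assume that $f^*(x^*)$ and $d:=d(x^*)$ are finite, and put $\varphi_t:=f_t-x^*+f^*(x^*)$. For every finite set $F\subset X$ and every $\delta>0$, there are $t_1,\dots,t_{d+1}\in T$ such that $\max_i\varphi_{t_i}\ge-\delta$ on $F$.*

*Proof* Let $\pi:X\to\mathbb R^d$ be an affine mapping whose components form a basis of $V(x^*)$.

Step 1: Let $w_1,\dots,w_p\in X$ have the same image under $\pi$, and let $\eta>0$. We show that there are $s>0$ and $y_1,\dots,y_p\in X$ such that

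$$s\varphi(y_j)\le\eta\ \text{ for all }j,\qquad w_1+sy_1=\dots=w_p+sy_p. \tag{6}$$

On the convex cone $K:=\{(sy,s):s>0,\ y\in\operatorname{dom}f\}$, define $P(sy,s):=s\varphi(y)$. This function is finite, nonnegative, positively homogeneous and subadditive. Consequently,

$$q(z):=\inf\{P(u)+P(v):u,v\in K,\ u-v=z\}$$

is a seminorm on the subspace $E:=K-K$ of $X\times\mathbb R$. Writing $u=(1+\alpha)u-\alpha u$ and letting $\alpha\downarrow0$, we see that $q\le P$ on $K$.

Put $z_j:=(w_1-w_j,0)$. If a linear form $H$ on $X\times\mathbb R$ satisfies $|H|\le q$ on $E$, then $|H(\cdot,1)|\le\varphi$. Thus $H(\cdot,1)\in V(x^*)$, and so $H(z_j)=0$. Applying this to the forms that vanish on $E$ shows that $z_j\in E$. The Hahn–Banach theorem then gives $q(z_j)=0$.

Choose $u_j,v_j\in K$ with $z_j=u_j-v_j$ and $P(u_j)+P(v_j)\le\eta/p$, and put $v:=\sum_jv_j$. Then

$$v+z_j=u_j+\sum_{l\ne j}v_l\in K\qquad\text{and}\qquad P(v+z_j)\le\eta.$$

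The vectors $v+z_j$ have the same last coordinate $s>0$. Writing $v+z_j=(sy_j,s)$ gives (6).

Step 2: Suppose that the conclusion fails. Then any $d+1$ of the sets

$$F_t:=\{y\in F:\varphi_t(y)<-\delta\},\quad t\in T,$$

have a common point, repetitions being allowed. Only finitely many of these sets are distinct, say $G_1,\dots,G_p$. Helly's theorem, applied to the sets $\pi(\operatorname{co}G_j)\subset\mathbb R^d$, provides points $w_j\in\operatorname{co}G_j$ with a common image. By convexity, $\varphi_t(w_j)\le-\delta$ whenever $F_t=G_j$.

Apply Step 1 with $\eta=\delta/2$. The point $z:=(w_j+sy_j)/(1+s)$ does not depend on $j$. For each $t\in T$, choosing $j$ with $F_t=G_j$ and using $\varphi_t\le\varphi$, we obtain

$$\varphi_t(z)\le\frac{-\delta+s\varphi(y_j)}{1+s}\le-\frac{\delta}{2(1+s)}.$$

Hence $\varphi(z)<0$, a contradiction. □

**Theorem 5** *Let $x^*\in\partial_\varepsilon f(x)$ have finite facial dimension $d$. Then there are $g_1,\dots,g_{d+1}\in\mathcal L$ and $\lambda\in\Delta_{d+1}$ such that*

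$$x^*\in\partial_{\varepsilon+g(x)-f(x)}g(x),\qquad g:=\sum_{1\le i\le d+1}\lambda_ig_i.$$

*Proof* Put $b:=x^*-f^*(x^*)$. For $F\subset X$ finite and $\delta>0$, consider the closed set

$$\{(g_1,\dots,g_{d+1})\in\mathcal L^{d+1}:\max_ig_i\ge b-\delta\text{ on }F\}.$$

By Lemma 4, these sets have the finite intersection property. Compactness gives $g_1,\dots,g_{d+1}\in\mathcal L$ with $\max_ig_i\ge b$ on $X$. Lemma 1 then gives $\lambda$ such that

$$f\ge g\ge b\ge f(x)-\varepsilon+\langle x^*,\cdot-x\rangle,$$

and (5) applies. □

By Lemma 3, one limit function suffices at an extreme point of $\partial^\#_0f(x)$, and two suffice at an extreme point of $\partial^\#_\varepsilon f(x)$. In the compact-continuous setting no limits are needed.

**Corollary 6** *Assume that $T$ is compact and that $t\mapsto f_t(y)$ is upper semi-continuous for every $y\in X$. Then the $g_i$ in Theorem 5 can be chosen among the $f_t$. In particular, if $X=\mathbb R^n$,*

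$$\partial_\varepsilon f(x)=\bigcup\Big\{\partial_{\varepsilon+g(x)-f(x)}g(x):\ g=\sum_{1\le i\le n+1}\lambda_if_{t_i},\ \lambda\in\Delta_{n+1},\ t_i\in T\Big\}.$$

*Proof* Every ultrafilter $\mathcal U$ on $T$ converges to some $t_0$, and then $\lim_{\mathcal U}f_t\le f_{t_0}$. The first assertion follows from (5). For the second, use Lemma 3 and, if $d<n$, add terms with weight zero. □

Applied to the functions $f_t+\mathrm I_D$, with $D$ as in [10, Theorem 12], this gives formula (43) of [10] without assumption (2).

**Example 3** The number $d+1$ cannot be lowered in general. Take $d+1$ affinely independent linear forms on $\mathbb R^d$ with sum $\theta$. All of them are needed to represent $\theta\in\partial f(\theta)$.

If the facial dimension is infinite, no finite number need suffice. On $X=C[0,1]$, let $f_t(y):=y(t)$ for $t\in[0,1]$. This family has no other limit functions. The Lebesgue measure belongs to $\partial f(\theta)$, but it is not a finite combination of the $f_t$.

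## 5 Epsilon-Subdifferential of Suprema in $\mathbb R^n$

Pointwise convergence of convex functions is not metrizable, and $\mathcal L$ need not be sequentially compact, even in the plane. The passage to sequences rests on the following uniformity property of convex sets.

**Lemma 7** *For $1\le i\le m$, let $\{C^i_t,\ t\in T_i\}$ be a family of convex subsets of $\mathbb R^N$, and let $\mathcal U_i$ be an ultrafilter on $T_i$. Call a set $i$-avoided if it is disjoint from $C^i_t$ for $\mathcal U_i$-most $t$. Assume that every singleton is $i$-avoided for some $i$. Then $\mathbb R^N$ is covered by compact sets $K^i_\rho$, $1\le i\le m$, $\rho\ge1$, such that*

*(a) $K^i_\rho$ is $i$-avoided and is nondecreasing in $\rho$;*

*(b) the set $\{(\rho,z):\rho\ge1,\ z\in K^i_\rho\}$ is semialgebraic.*

*Proof* Step 1: Fix a nonempty affine subspace $L$. In Steps 1 and 2, neighborhoods and interiors are relative to $L$. Let $Q_i$ be the set of points of $L$ that have no $i$-avoided neighborhood. It is closed. Finite unions of $i$-avoided sets are $i$-avoided, so every compact subset of $L\setminus Q_i$ is $i$-avoided.

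Since $\mathcal U_i$ is an ultrafilter, each neighborhood of a point of $Q_i$ meets $C^i_t$ for $\mathcal U_i$-most $t$. A convex set that meets two balls of $L$ of radius $r$ also meets every ball of $L$ of radius $r$ centered on the segment joining their centers. Hence $Q_i$ is convex.

Let $z\in\operatorname{int}Q_i$, and choose a simplex with vertices in $Q_i$ that has $z$ in its interior. The vertices have neighborhoods such that any convex set meeting all of them contains $z$. Thus $z\in C_t^i$ for $\mathcal U_i$-most $t$, and $\{z\}$ is not $i$-avoided. By the assumption, $\bigcap_iQ_i$ has empty interior.

Step 2: We enlarge the $Q_i$, one at a time, to closed convex polyhedra $P_i\subset L$ whose intersection still has empty interior. At the $i$-th stage, let $R$ be the intersection of $L$ with the other current sets.

- If $\operatorname{int}R=\emptyset$, take $P_i:=L$.
- Otherwise, if $\operatorname{int}Q_i=\emptyset$, take $P_i:=\operatorname{aff}Q_i$, which may be empty.
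- In the remaining case, $Q_i$ and $R$ have disjoint nonempty interiors, so a hyperplane of $L$ separates them. Take for $P_i$ the corresponding closed half-space containing $Q_i$.

At the end, $L':=\operatorname{aff}\bigcap_iP_i$ is empty or has smaller dimension than $L$.

Step 3: Start with $L_0:=\mathbb R^N$ and put $L_{j+1}:=L_j'$ until $L_r=\emptyset$. Denote by $P_{i,j}$ the polyhedra constructed in $L_j$. With $\operatorname{dist}(z,\emptyset):=+\infty$, define

$$K^i_\rho:=\bigcup_{0\le j<r}\{z\in L_j:\ \|z\|\le\rho,\ \operatorname{dist}(z,P_{i,j})\ge1/\rho\}.$$

These sets are compact, (b) is clear, and (a) follows from Step 1. Every $z$ lies in some $L_j\setminus L_{j+1}$, hence outside some $P_{i,j}$. Therefore $z\in K^i_\rho$ for large $\rho$. □

Property (b) serves to select curves for tame data. Fix an o-minimal expansion of the real field, with real parameters allowed; the semialgebraic sets are the basic example. We call a family *definable* if $T$ and $\{(t,y,r):t\in T,\ f_t(y)\le r\}$ are definable sets. We use two standard facts ([23, Chapters 3 and 6]). A definable set-valued mapping with nonempty values has a definable selection, and a definable function on a half-line has a limit in $\overline{\mathbb R}$ at infinity.

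**Proposition 8** *For $1\le i\le m$, let $g_i$ be a limit function of a family $\{f^i_t,\ t\in T_i\}$ of convex functions on $\mathbb R^n$. Let $\lambda\in\mathbb R^m_+$, and let $a$ be an affine function with $\sum_i\lambda_ig_i\ge a$. Then there are mappings $\gamma_i:[1,+\infty[\,\to T_i$ such that*

$$\sum_{1\le i\le m}\lambda_i\liminf_{\rho\to+\infty}f^i_{\gamma_i(\rho)}(y)\ge a(y)\quad\text{for all }y\in\mathbb R^n. \tag{7}$$

*The same inequality holds along the sequences $(\gamma_i(k))_{k\ge1}$. If the $i$-th family is definable, then $\gamma_i$ can be chosen definable, and the corresponding lower limit is a limit.*

*Proof* In $\mathbb R^n\times\mathbb R^m$, consider the convex sets

$$C^i_t:=\{(y,u):f^i_t(y)\le u_i\},\qquad H:=\{(y,u):\langle\lambda,u\rangle<a(y)\}.$$

Choose ultrafilters with $g_i=\lim_{\mathcal U_i}f^i_t$, and regard $H$ as an $(m+1)$-th family with one member. Points outside $H$ are $(m+1)$-avoided. If $(y,u)\in H$, then $g_i(y)>u_i$ for some $i$, so this point is $i$-avoided. Thus Lemma 7 applies.

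For $i\le m$, choose $\gamma_i(\rho)$ in the nonempty set $\{t\in T_i:C^i_t\cap K^i_\rho=\emptyset\}$. By (b), this can be done definably when the $i$-th family is definable, and then the limit exists at every $y$.

Denote the lower limits in (7) by $\ell_i(y)$, and suppose that (7) fails at $y$. Then all $\ell_i(y)<+\infty$, and there are real numbers $u_i>\ell_i(y)$ with $(y,u)\in H$. This point lies in no $K_\rho^{m+1}$. So, for some $i\le m$, it lies in $K^i_\rho$ for all large $\rho$. For those $\rho$ we have $f^i_{\gamma_i(\rho)}(y)>u_i$, whence $\ell_i(y)\ge u_i$, a contradiction.

Finally, restricting $\rho$ to the integers can only increase the lower limits. □

We can now prove the main formula.

**Theorem 9** *Let $f_t:\mathbb R^n\to\overline{\mathbb R}$, $t\in T$, be convex, and let $f:=\sup_{t\in T}f_t$. For every $x$ with $f(x)\in\mathbb R$ and every $\varepsilon\ge0$,*

$$\partial_\varepsilon f(x)=\bigcup\Big\{\partial_{\varepsilon+g(x)-f(x)}g(x):\ g=\sum_{1\le i\le n+1}\lambda_ig_i,\ \lambda\in\Delta_{n+1},\ g_i\in\mathcal G\Big\}.$$

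*Here $\mathcal G$ may be either $\mathcal L$ or the set of functions $\liminf_kf_{t_k}$ with $(t_k)\subset T$. For a definable family, $\mathcal G$ may be the set of pointwise limits of the $f_t$ along definable curves in $T$.*

*Proof* In each case $g\le f$, which gives "$\supset$". For $\mathcal G=\mathcal L$, the opposite inclusion follows from Theorem 5 and Lemma 3, after adding terms with weight zero if necessary. The other cases follow from this one by (5) and Proposition 8. □

The lower limits need not be convex. However, by (5), a representation of $x^*$ remains valid when the sequences are replaced by arbitrary subsequences. It also remains valid when the lower limits are replaced by upper limits, which are convex.

**Remark 1** For a concave-like family of $\mathbb R_\infty$-valued convex functions on $\mathbb R^n$, Propositions 2 and 8 show that one sequence suffices in (3).

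The terms of $g$ can be separated on an affine subspace determined by the $g_i$ alone.

**Corollary 10** *In the setting of Theorem 9,*

$$\partial f(x)=\bigcup\ \sum_{1\le i\le n+1}\partial(\lambda_ig_i+\mathrm I_L)(x),\qquad L:=\operatorname{aff}\bigcap_i\operatorname{dom}g_i,$$

*where the union is over all $g_i\in\mathcal L$ and $\lambda\in\Delta_{n+1}$ with $\sum_i\lambda_ig_i(x)=f(x)$.*

*Proof* The functions $\lambda_ig_i+\mathrm I_L$ are convex and add up to $g:=\sum_i\lambda_ig_i$, which gives "$\supset$". If $\partial g(x)\ne\emptyset$, they are all finite on $\bigcap_i\operatorname{dom}g_i$, a set with nonempty interior in $L$. Hence they are proper, and the relative interiors of their domains meet. The exact sum rule ([21, Theorem 23.8]) and Theorem 9 give "$\subset$". □

The last two examples show that, in general, (3) needs lower limits and finite dimension.

**Example 4** Let $C_k\subset\mathbb R^2$ be the convex hull of $\theta$ and the points $(\cos\alpha,\sin\alpha)$ with $\sin k\alpha\ge0$. For $f_k:=\mathrm I_{C_k}-1/k$ we have $f(\theta)=0$ and $\theta\in\partial f(\theta)$. In a representation (3) of this subgradient, a sequence $(t_k)$ with positive weight must tend to infinity.

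Then $(f_{t_k})$ does not converge pointwise. Otherwise, the characteristic functions of the sets $\{\alpha:\sin t_k\alpha\ge0\}$ would converge in $L^1(0,2\pi)$ to a $\{0,1\}$-valued function. But their weak limit is $1/2$.

**Example 5** On $\ell^2$, let $f_k(y):=\sqrt k\,y_k$. Since $(k^{-1/2})\notin\ell^2$, we have $f\ge0$, and so $\theta\in\partial f(\theta)$. Moreover, $f$ vanishes on the nonpositive cone, whose affine hull is $\ell^2$. Thus $d(\theta)=0$, and one limit function represents $\theta$.

On the other hand, for any sequence $(t_k)$ there is $y\le\theta$ with $\liminf_kf_{t_k}(y)<0$. Indeed, take $y_j:=-j^{-1/2}$ either at one index $j$ that recurs infinitely often, or on an infinite set of values $j$ of the sequence with $\sum1/j<\infty$, and put $y_j:=0$ elsewhere. All the $f_k$ are nonpositive at $y$. Hence no finite convex combination of sequential lower limits represents $\theta$.

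## 6 Exact Duality in Semi-Infinite Programming

Given convex functions $f_0,f_t:\mathbb R^n\to\mathbb R_\infty$, with $T\neq\emptyset$ and $0\notin T$, consider

$$(P)\qquad v:=\inf\{f_0(y):f_t(y)\le0\text{ for all }t\in T\}.$$

Let $\mathcal S$ be the set of functions $\liminf_ks_kf_{t_k}$, where $s_k>0$ and $t_k\in T$. Constant sequences give the usual Lagrangian terms $sf_t$.

**Theorem 11** *If $v$ is finite, then*

$$v=\max_{g_1,\dots,g_n\in\mathcal S}\ \inf_{y\in\mathbb R^n}\Big\{f_0(y)+\sum_{1\le i\le n}g_i(y)\Big\}.$$

*Proof* The elements of $\mathcal S$ are nonpositive on the feasible set, so no infimum on the right exceeds $v$.

Let $\mathcal M$ be the set of limit functions of $\{sf_t,\ s>0,\ t\in T\}$. It is closed and stable under multiplication by positive scalars. By Proposition 8, with $\{f_0\}$ as an additional family, it suffices to find $g_1,\dots,g_n\in\mathcal M$ such that

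$$f_0+g_1+\dots+g_n\ge v. \tag{8}$$

Step 1: We reduce the constraints to $n$ ultrafilters. Fix a feasible point $x_0\in\operatorname{dom}f_0$. For a finite set $F\subset[f_0<v]$, put

$$W_F:=\{(t_1,\dots,t_n)\in T^n:\max_if_{t_i}(y)>0\text{ for all }y\in F\}.$$

We claim that $W_F\ne\emptyset$. Only finitely many of the sets $A_t:=\operatorname{co}(\{x_0\}\cup(F\cap[f_t\le0]))$ are distinct. Their intersection consists of feasible points, so it misses $\operatorname{co}F\subset[f_0<v]$. By Helly's theorem, some subfamily of at most $n+1$ sets, chosen among $\operatorname{co}F$ and the $A_t$, has empty intersection. It must include $\operatorname{co}F$, because every $A_t$ contains $x_0$. This proves the claim.

Since $W_F\cap W_{F'}=W_{F\cup F'}$, some ultrafilter on $T^n$ contains all the $W_F$. Let $\mathcal U_1,\dots,\mathcal U_n$ be its projections. If $f_0(y)<v$, then for some $i$ we have $f_t(y)>0$ for $\mathcal U_i$-most $t$. Consequently, $f_0\ge v$ on the convex set

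$$S:=\{y\in\operatorname{dom}f_0:\text{ for each }i,\ f_t(y)\le0\text{ for }\mathcal U_i\text{-most }t\},$$

which contains $x_0$.

Step 2: We choose the scales. Take $y_0\in\operatorname{ri}S$, and let $J$ be the set of $i$ such that $f_t(y_0)=0$ for $\mathcal U_i$-most $t$. Define $h_i\in\mathcal M$ by

$$h_i:=\lim_{\mathcal U_i}\Big(\lim_{s\to+\infty}sf_t\Big)\ \text{ if }i\in J,\qquad h_i:=\lim_{\mathcal U_i}\frac{f_t}{|f_t(y_0)|}\ \text{ if }i\notin J.$$

For $i\in J$, the value $h_i(y)$ is $+\infty$, $0$ or $-\infty$ according as $f_t(y)$ is positive, zero or negative for $\mathcal U_i$-most $t$. For $i\notin J$, we have $h_i(y_0)=-1$. With $D:=\operatorname{dom}f_0\cap\bigcap_i\operatorname{dom}h_i$, it follows that

$$y\in D\ \text{ and }\ h_i(y)<0\text{ for all }i\notin J\quad\Longrightarrow\quad y\in S. \tag{9}$$

We show that all the $h_i$ are finite on $D$. First let $y\in S$, and write $y_0=\alpha y+(1-\alpha)y'$ with $y'\in S$ and $0<\alpha<1$. Then

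$$f_t(y_0)\le\alpha f_t(y)\le0\quad\text{for }\mathcal U_i\text{-most }t.$$

So $h_i(y)=0$ if $i\in J$, and $-1/\alpha\le h_i(y)\le0$ otherwise.

Now let $y\in D$. By convexity and (9), the point $(1-\beta)y_0+\beta y$ belongs to $S$ for small $\beta>0$. If $h_i(y)=-\infty$, then $h_i$ would equal $-\infty$ at this point of $S$, which we have just excluded. Thus the $h_i$ are finite on $D$. In particular, $h_i=0$ on $D$ for $i\in J$.

Step 3: By (9) and Step 1, the maximum of $f_0-v+\mathrm I_D$ and the functions $h_i$, $i\notin J$, is nonnegative. Lemma 1 gives nonnegative weights with sum one such that

$$\mu_0(f_0-v)+\sum_{i\notin J}\mu_ih_i\ge0\quad\text{on }D.$$

Evaluation at $y_0$ shows that $\mu_0>0$. Define

$$g_i:=\begin{cases}h_i&\text{if }i\in J,\\ (\mu_i/\mu_0)h_i&\text{if }i\notin J,\ \mu_i>0,\\ \lim_{\alpha\downarrow0}\alpha h_i&\text{if }i\notin J,\ \mu_i=0.\end{cases}$$

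Then $g_i\in\mathcal M$ and $\operatorname{dom}g_i=\operatorname{dom}h_i$. Inequality (8) holds on $D$ by construction, and its left-hand side is $+\infty$ outside $D$. □

In $\mathbb R^n$, this gives a counterpart of the approximate KKT condition in [10, Corollary 16] that needs neither a closure nor lower semi-continuity.

**Corollary 12** *Let $\bar x\in\operatorname{dom}f_0$ be feasible and let $\varepsilon\ge0$. Then $\bar x$ is an ε-minimum of $(P)$ if and only if there are $g_1,\dots,g_n\in\mathcal S$ such that, with $g:=\sum_ig_i$,*

$$\theta\in\partial_{\varepsilon+g(\bar x)}(f_0+g)(\bar x).$$

*For $\varepsilon=0$, this condition implies $g_i(\bar x)=0$ for all $i$.*

*Proof* The condition says that $f_0+g\ge f_0(\bar x)-\varepsilon$ on $\mathbb R^n$. It is sufficient because $g\le0$ on the feasible set, and necessary by Theorem 11. For $\varepsilon=0$ it gives $g(\bar x)\ge0$, while each $g_i(\bar x)\le0$. □

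For polynomial constraints, each dual term is described by finitely many polynomials.

**Corollary 13** *Assume that $v$ is finite, $T$ is semialgebraic, and $f_t(y)=p(y,t)$ for a polynomial $p$. Then the maximum in Theorem 11 is attained by functions $g_i$ of the following form. There are $c_i>0$, $m_i\in\mathbb Z$, and an arc $t_i(\tau)\in T$, given for small $\tau>0$ by a convergent Laurent series with finite principal part. Writing*

$$p(y,t_i(\tau))=\sum_jp_{i,j}(y)\,\tau^j,$$

*we have $g_i(y)=c_i\,p_{i,m_i}(y)$ if $p_{i,j}(y)=0$ for all $j<m_i$. Otherwise, $g_i(y)=\pm\infty$, with the sign of the first nonzero $p_{i,j}(y)$.*

*Proof* Apply Proposition 8 to (8) with semialgebraic curves $\rho\mapsto(s_i,t_i)$. Semialgebraic functions of one variable have convergent Puiseux expansions at infinity ([2]). After a substitution $\rho=\tau^{-N}$, the curve $t_i$ has the stated form, and $s_i=c_i\tau^{-m_i}(1+o(1))$. It remains to let $\tau\downarrow0$ in $s_i\,p(y,t_i)$. □

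The exponents $m_i$ play a role similar to that of the immobility orders of Kostyukova and Tchemisova (see [18]). Here no regularity or compactness of the semialgebraic index set is required.

**Example 6** Minimize $y_2$ subject to $ty_1-t^2y_2-t^4\le0$ for all $t\in[-1,1]$. The feasible set is $\{0\}\times\mathbb R_+$, so $v=0$. The Slater condition fails, and every finite subproblem has negative value. The arcs $t=\pm\tau$, with $s=\tau^{-2}/2$, give

$$g_\pm(y)=\lim_{\tau\downarrow0}\tfrac12\left(\pm y_1/\tau-y_2-\tau^2\right).$$

Then $y_2+g_+(y)+g_-(y)=\mathrm I_{\{0\}}(y_1)$, whose infimum is $v$.
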